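# Change Point Detection for Sparse Linear Models with Gaussian Design and Time-invariant Outliers: The Exact Tail-adaptive Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a change in the coefficients of an $s$-sparse linear model in which each observation is clean with probability $\pi>0$ and is otherwise an outlier. Outliers may corrupt both covariates and response. Their law is arbitrary, but neither it nor $\pi$ varies in time. The clean covariates are standard Gaussian, and the error law $F$ is unknown and need not have any moments. For $p\ge n$, $\log^7p=o(n)$, $s\le\sqrt p$ and $s\log p=o(n)$, we construct one test that has finite-sample level and is consistent above an explicit boundary, even when most observations are outliers. The test uses no knowledge of $F$, $\pi$, $s$ or the change location. The boundary is the Ingster–Donoho–Jin curve divided by a clipped Fisher information, which for Gaussian errors is Huber's least Fisher information. It is exact when $F$ has finite Fisher information and $s$ exceeds a fixed multiple of the number of large changes. Thus neither leverage points nor the non-identifiability of the coefficients costs more than outliers in the response alone. Under a stronger signal condition, we also locate the change at the rate known for clean data. The results are information-theoretic: our procedures do not run in polynomial time.

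## 1 Introduction

A change point test for regression data has to cope with two unknowns that are unrelated to the change. One is the shape of the error distribution. The other is the presence of observations that do not follow the regression at all. Guarding against either usually costs power. This paper determines how much power must be lost.

Let $P_\beta$ be the law of $(X,Y)$ when $X\sim N(0,I_p)$, $Y=X^\top\beta+\epsilon$, and $\epsilon\sim F$ is independent of $X$. We observe independent pairs

$$
(X_i,Y_i)\sim \pi P_{\beta_i}+(1-\pi)Q,\qquad i=1,\dots,n, \tag{1.1}
$$

where $\pi\in(0,1]$ and $Q$ is any law on $\mathbb R^{p+1}$. We wish to test

$$
\mathbf H_0:\ \beta_1=\dots=\beta_n\qquad\text{against}\qquad \mathbf H_1:\ \beta_i=\beta^{(1)}\mathbf 1\{i\le k_1\}+\beta^{(2)}\mathbf 1\{i>k_1\}, \tag{1.2}
$$

and to estimate $k_1=\lfloor nt_1\rfloor$. Write $\Delta=\beta^{(1)}-\beta^{(2)}$.

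Liu, Qi, Zhang and Liu (2022) asked for a test of (1.2) that withstands heavy tails and outliers and remains efficient for light tails. They combined finitely many score CUSUM statistics, each built from a mixture of quantile and squared losses. They showed that the loss enters the signal through a single signal-to-noise ratio. Their theory has $\pi=1$ and bounded covariates, and for the combined test it needs four moments. In their simulations with Cauchy errors, that test has size between $0.19$ and $0.49$ at nominal level $0.05$. Their work leaves open what the best possible signal-to-noise ratio is, what outliers do to it, and whether one test can always attain it.

Contamination seems at first to rule out a sharp answer. If $\mathrm{TV}(P_\beta,P_{\beta'})\le(1-\pi)/\pi$, then $\pi P_\beta+(1-\pi)Q=\pi P_{\beta'}+(1-\pi)Q'$ for some $Q,Q'$ (Chen, Gao and Ren, 2018). Hence, for $\pi<1$, no uniformly consistent estimator of $\beta$ can be plugged into a score. The same identity shows that outliers could hide a change of constant size if their law were allowed to change at $k_1$. We show that the picture is entirely different when $Q$ is fixed in time.

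### 1.1 Contribution

Suppose that at least $s_1=p^{\theta+o(1)}$ coefficients, with $0\le\theta<1/2$, move by at least

$$
\delta_n=\sqrt{\frac{2r\log p}{n\,t_1(1-t_1)}}. \tag{1.3}
$$

For $\psi\in C_c^\infty(\mathbb R)$ with $\mathbb E\psi^2(\epsilon)>0$, define

$$
SNR^2(\psi)=\frac{\{\pi\,\mathbb E\psi'(\epsilon)\}^2}{\pi\,\mathbb E\psi^2(\epsilon)+(1-\pi)\|\psi\|_\infty^2},\qquad I_\pi(F)=\sup_\psi SNR^2(\psi)\in(0,\infty].
$$

Let $\rho(\theta)=(1-\sqrt\theta)^2$ for $\theta\le1/4$ and $\rho(\theta)=1/2-\theta$ for $\theta>1/4$. Under the growth conditions of Section 3.1, the detection boundary is

$$
r\,I_\pi(F)=\rho(\theta). \tag{1.4}
$$

Above it, a single test is consistent for every $F$ and every $\pi>0$, uniformly in $Q$ (Theorem 3.3). Below it, all tests are powerless, provided that $F$ has finite Fisher information and $s$ is at least a fixed multiple of $s_1$ (Theorem 3.4). Under these conditions, (1.4) has three consequences.

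1. Time-invariant outliers cause neither a detection floor nor a breakdown. Even a 99% contamination changes only a constant.
2. The least favourable outliers have clean covariates. Leverage points cause no further loss, although they do reduce the information about any single coefficient (Remark 3.2).
3. Adaptation is free. The lower bound allows $F$, $\pi$, $Q$ and $t_1$ to be known, while the test knows none of them.

The test rests on three ideas. First, although $\beta^{(1)}$ cannot be estimated, it lies within any prescribed distance of a list whose length does not depend on $n$ or $p$. Second, two filters make the score coordinates behave like independent variables, and with high probability they delete no clean test observation. Third, a product version of the score CUSUM is exactly centred whatever $Q$ may be. This is what yields the sharp constant for $\theta>1/4$.

### 1.2 Related literature

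The closest recent work is Cho and Li (2026), which extends the covariance scanning of Cho and Li (2025) to designs with more than two moments and errors with more than one. Their methods are fast and allow correlated designs and dense coefficients. Their guarantees hold up to constants, involve the size of the coefficients, and assume that every observation follows the regression. Changes in a mean under contamination are studied by Li and Yu (2021), Bhatt, Fang and Li (2022), and Tang, Chen, Li and Yu (2026). Gao (2020) gives the minimax rate, including its bias floor, for estimation in contaminated sparse regression.

The curve $\rho$ is due to Ingster (1997) and Donoho and Jin (2004). It was carried over to global testing in regression with clean Gaussian errors by Ingster, Tsybakov and Verzelen (2010) and Arias-Castro, Candès and Plan (2011). Clipped scores go back to Huber (1964) and Hampel (1974), and Huber (1983) treats leverage in fixed dimension. Adaptation to $F$ in clean regression of fixed dimension is due to Bickel (1982).

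List decoding was developed by Charikar, Steinhardt and Valiant (2017), and for regression by Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020). Chen, Compton, Kane and Li (2025) showed for Gaussian means that a longer list buys arbitrary accuracy. Our second filter follows the principle of Diakonikolas et al. (2019). Our statistic resembles the average likelihood ratio of Walther (2013). The lower bound combines the drift of Föllmer (1985) with a covering bound in the style of Hayashi (2006).

Section 2 describes the procedures, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $Z$ for a standard normal variable and $\Phi$ for its distribution function. Put $[x]_c=\max(-c,\min(c,x))$. The phrase "with probability approaching one" is shortened to w.p.a.1. Vectors and thresholds over which a procedure searches are rational, so all statistics are measurable.

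## 2 Methodology

Let $\mathcal D$ be a countable subset of $\{\psi\in C_c^\infty(\mathbb R):\|\psi\|_\infty=1\}$ that is dense in this set for the $C^2$ norm. A *configuration* consists of integers $m\ge6$ and $4\le\ell\le m-1$, a score $\psi\in\mathcal D$, and a rational $\lambda_0$. In Sections 2.1–2.3 we fix a configuration with $m\le n$ and a trial sparsity $\bar s$.

Cut the sample into consecutive blocks $\mathcal I_1,\dots,\mathcal I_m$ of length $N=\lfloor n/m\rfloor$. Block $\mathcal I_1$ supplies pilot estimators, and $\mathcal I_2$ is the *training block*. Block $\mathcal I_\ell$ is meant to contain the change and is dropped. The other $L=m-3$ blocks are the *test blocks*. Of these, $L_1=\ell-3$ lie to the left of $\mathcal I_\ell$ and $L_2=m-\ell$ to its right.

### 2.1 A list of pilot estimators

Let $R_m$ be the integer in Lemma A.2, which depends only on $m$. Let $\mathcal C$ be the class of Boolean combinations of at most $R_m^2$ half-spaces of $\mathbb R^p$ with $2\bar s$-sparse normal vectors. Call an $\bar s$-sparse vector $b$ *plausible* if

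$$
\frac1N\#\{i\in\mathcal I_1: X_i\in C,\ |Y_i-X_i^\top b|\le m\}\ \ge\ \frac1m\,\mathbb P\{N(0,I_p)\in C\}-\frac1{R_m}\quad\text{for all }C\in\mathcal C. \tag{2.1}
$$

Go through the plausible vectors in a fixed order. Add a vector to the list $\mathcal B$ if it is at distance at least $1/m$ from all earlier members. Lemma A.3 shows that $|\mathcal B|<R_m$ for every data set.

### 2.2 Removing outliers

Fix $b\in\mathcal B$ and put

$$
g_i=\psi(Y_i-X_i^\top b),\qquad U_{ij}=[X_{ij}]_m,\qquad \tau=\mathbb E[Z]_m^2,\qquad d=\lceil\log^2p\rceil .
$$

Both filters act on the rows of the training and test blocks.

**First filter.** For a nonempty set $A$ of rows, let $U_{A,j}=\prod_{i\in A}U_{ij}$. Call $A$ *suspicious* if

$$
\Big(\sum_{j\in S}U_{A,j}\Big)^2>|A|\log^4p\sum_{j\in S}U_{A,j}^2 \tag{2.2}
$$

for some $S\subset\{1,\dots,p\}$ that omits at most $2d$ columns. Delete every row that belongs to a suspicious set.

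**Second filter.** A *feature* is one of the following functions of a row:

$$
\pm gU_j,\qquad \pm g^2(U_j^2-\tau),\qquad \pm g^2U_jU_{j'}\quad(j\ne j').
$$

Its *support* is the set of its one or two column indices. A feature is *irregular* if its sum over the remaining training rows exceeds $2N/m$.

Choose greedily, in a fixed order, a maximal family of irregular features with disjoint supports.

- If the family has at least $d$ members, let $\bar\phi$ be the average of the first $d$. Delete all rows with $\bar\phi>1/m$ and repeat.
- Otherwise stop, and let $\mathcal E$ be the union of the supports in the family.

Features are bounded by $m^2$, so each round deletes more than $N/m^3$ training rows. There are therefore at most $m^3$ rounds. At the end, $|\mathcal E|<2d$, and no feature supported in $\mathcal E^c=\{1,\dots,p\}\setminus\mathcal E$ is irregular.

### 2.3 The individual testing statistics

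Add a column $U_{i0}=1$. Let $W_{ij}=g_iU_{ij}$ if row $i$ is kept, and $W_{ij}=0$ otherwise. For $\nu=1,\dots,N$, let the group $G_\nu$ consist of the $\nu$-th index of each test block. Put $c_i=\sqrt{L_2/L_1}$ on the left test blocks and $c_i=-\sqrt{L_1/L_2}$ on the right ones. Within each group, $\sum c_i=0$ and $\sum c_i^2=L$.

With $\lambda=\lambda_0\sqrt{2\log p/(NL)}$, define

$$
D_{\nu j}=\sum_{i\in G_\nu}c_iW_{ij},\qquad H_j=\prod_{\nu=1}^N(1+\lambda D_{\nu j}),\qquad V_j=\frac{\lambda^2L}{L-1}\sum_{\nu}\sum_{i\in G_\nu}W_{ij}^2 .
$$

Here $\sum_\nu D_{\nu j}$ is a score CUSUM, and $H_j$ is a product version of it. For $S=\mathcal E^c$, and for each singleton $S=\{j\}$ with $j\in\mathcal E\cup\{0\}$, let

$$
T_S=\frac{\sum_{j\in S}(H_j-1)}{\log^2p\,\big(\sum_{j\in S}V_je^{V_j}\big)^{1/2}}, \tag{2.3}
$$

with $0/0=0$. Its $P$-value is $\min(1,T_S^{-2})$.

Large changes are handled by a coarser statistic. Let $\mathcal R_{\bar s}$ be the class of sets

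$$
\{(x,y):x^\top u>0,\ y-x^\top b'>q\},
$$

where $u$ is $2\bar s$-sparse, $b'$ is $\bar s$-sparse and $q$ is a scalar. Let $T_*$ be the largest absolute difference, over $\mathcal R_{\bar s}$, between the empirical measures of $\mathcal I_1$ and $\mathcal I_m$. Its $P$-value is

$$
\min\big\{1,\ 2(p(n+1))^{4\bar s}\exp(-NT_*^2/2)\big\}. \tag{2.4}
$$

### 2.4 The tail-adaptive testing procedure

Number the configurations $a=1,2,\dots$. For configuration $a$, compute the $P$-values above for all powers of two $\bar s\le p$ and all $b\in\mathcal B$. There are at most $B_a=(1+\log_2p)R_m(2d+2)$ of them. Let $\hat P_a$ be $B_a$ times their minimum, with $\hat P_a=1$ if $m>n$. The test at level $\gamma$ is

$$
\Psi_\gamma=\mathbf 1\Big\{\min_{a\le n}2^a\hat P_a\le\gamma\Big\}.
$$

### 2.5 Estimating the change point

For estimation we use a known sparsity bound $s$ and a known $q_0$ with $t_1\in[q_0,1-q_0]$. Let $\hat M_-$ and $\hat M_+$ be the empirical measures of the first and last $n_0=\lfloor q_0n\rfloor$ observations. Let $\hat A$ maximize $\hat M_-(A)-\hat M_+(A)$ over $\mathcal R_s$, and set

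$$
\hat k=\operatorname*{arg\,max}_{n_0\le k\le n-n_0}\ \sum_{i=n_0+1}^k\Big(\mathbf 1\{(X_i,Y_i)\in\hat A\}-\frac{\hat M_-(\hat A)+\hat M_+(\hat A)}2\Big).
$$

## 3 Theoretical results

### 3.1 Basic assumptions

**Assumption A (Model).** The data follow (1.1). The law $F$, the proportion $\pi\in(0,1]$ and the location $t_1\in[q_0,1-q_0]$ are fixed, where $0<q_0\le1/2$. All coefficient vectors are $s$-sparse.

**Assumption B (Growth).** We have $p\ge n\to\infty$, $\log^7p=o(n)$, $s\le\sqrt p$ and $s\log p=o(n)$. Moreover, $1\le s_1\le s$ and $s_1=p^{\theta+o(1)}$ for a fixed $\theta\in[0,1/2)$.

Nothing is assumed about $F$ or about the magnitude of the coefficients. The law $Q$ may depend on $n$, $\beta^{(1)}$ and $\beta^{(2)}$.

For fixed $r>0$, let $\Theta(r)$ be the set of $s$-sparse pairs $(\beta^{(1)},\beta^{(2)})$ such that $|\Delta_j|\ge\delta_n$ for at least $s_1$ indices $j$. The constant $I_\pi(F)$ has a closed form for regular errors.

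**Proposition 3.1.** *Let $F$ have an absolutely continuous density $f$ with finite Fisher information, and put $\psi_F=-f'/f$. If $\pi<1$, let $c>0$ solve*

$$
\pi\,\mathbb E(|\psi_F(\epsilon)|-c)_+=(1-\pi)c. \tag{3.1}
$$

*If $\pi=1$, let $c=\infty$. Then $I_\pi(F)=\pi\,\mathbb E\{\psi_F(\epsilon)[\psi_F(\epsilon)]_c\}$.*

**Remark 3.1.** For $\pi=1$ this is the Fisher information. For standard normal errors it is $\pi(2\Phi(c)-1)$, the least Fisher information of Huber (1964). Its values at 5%, 10% and 50% contamination are about $0.80$, $0.67$ and $0.17$. For standard Laplace errors it is $\pi^2$.

### 3.2 Size

**Theorem 3.1.** *Let $p\ge3$ and $\gamma\in(0,1)$. If the observations are exchangeable, and in particular under $\mathbf H_0$, then $\mathbb P(\Psi_\gamma=1)\le\gamma$.*

### 3.3 Change point estimation

**Theorem 3.2.** *Suppose Assumption A holds, $p\ge n$, and $n\min(\|\Delta\|^2,1)/(s\log p)\to\infty$. There is $c_F>0$, depending only on $F$, such that uniformly in $Q$ and $z\ge1$,*

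$$
\mathbb P(|\hat k-k_1|\ge z)\le2\exp\big\{-z\,\pi^2c_F^2\min(\|\Delta\|^2,1)/8\big\}+o(1).
$$

For small changes, the order $\|\Delta\|^{-2}$ cannot be improved even for clean Gaussian data (Rinaldo et al., 2021).

### 3.4 Power and the detection boundary

**Theorem 3.3.** *Suppose Assumptions A and B hold and $rI_\pi(F)>\rho(\theta)$. Then, for any levels $\gamma=\gamma_n\ge1/\log p$,*

$$
\inf_{(\beta^{(1)},\beta^{(2)})\in\Theta(r)}\ \inf_Q\ \mathbb P(\Psi_\gamma=1)\to1 .
$$

Taking $\gamma=1/\log p$ sends both error probabilities to zero. The next theorem shows that the constant is sharp.

**Theorem 3.4.** *Suppose Assumptions A and B hold, $F$ has finite Fisher information, $s\ge2s_1/q_0$, and $rI_\pi(F)<\rho(\theta)$. There is a density $h$ on $\mathbb R$ such that, for $Q=N(0,I_p)\otimes h$, every sequence of tests $\Psi$ satisfies*

$$
\sup_{\mathbf H_0}\mathbb P(\Psi=1)+\sup_{\Theta(r)}\mathbb P(\Psi=0)\ge1-o(1).
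$$

*The tests may depend on $F$, $\pi$, $Q$ and $t_1$.*

**Remark 3.2.** Leverage points do harm a single coefficient. Take $dQ$ proportional to $(|X_1\psi_F(\epsilon)|-c)_+\,dP_\beta$, where $c$ solves (3.1) with $X_1\psi_F$ in place of $\psi_F$. The Fisher information of the mixture for the first coefficient is then $\pi\mathbb E\{X_1\psi_F[X_1\psi_F]_c\}$. As $\pi\to0$, its ratio to $I_\pi(F)$ tends to $(\mathbb E|Z|)^2\approx0.64$. This loss is absent from (1.4) for two reasons. Outliers that attack many coordinates are exposed by the second filter. If only a few coordinates are attacked, these can be tested without paying the $\log p$ price of a search.

## 4 Summary

For sparse regression with standard Gaussian clean covariates and time-invariant contamination, we have constructed one test that is consistent above the boundary (1.4) for every error law and every positive clean proportion. Under the conditions of Theorem 3.4, no test does better.

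Two questions remain open. The first concerns correlated or bounded clean designs, which Liu et al. (2022) allow and our proofs do not cover. The second is computational, since the pilot list, the first filter and the searches over $\mathcal R_{\bar s}$ are exhaustive. The hardness results of Diakonikolas et al. (2021) for list-decodable regression suggest that an efficient test may need a stronger signal.

## Appendix A. Useful lemmas

The first lemma collects known results. The others are proved in Appendix C.

**Lemma A.1.**

(i) *(Vapnik and Chervonenkis, 1971.) Suppose a class of sets has at most $\mathcal S$ traces on any $2N$ points. The empirical measure of $N$ independent draws from $M$ satisfies $\mathbb E\sup|\hat M-M|\le C\sqrt{\log(2\mathcal S)/N}$. The two halves of an exchangeable sample of size $2N$ satisfy $\mathbb P(\sup|\hat M-\hat M'|\ge x)\le2\mathcal Se^{-Nx^2/2}$.*

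(ii) *(Maurey, 1979.) Suppose a function of a uniform permutation of $n$ items changes by at most $b$ under any transposition. Then it deviates from its mean by more than $x$ with probability at most $2\exp\{-cx^2/(nb^2)\}$, for a universal $c>0$.*

(iii) *(Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1.) Consider $N$ independent centred vectors of dimension at most $p$. Suppose their entries are bounded by a constant and each coordinate has average variance at least $1/2$. Then the largest coordinate of $N^{-1/2}$ times their sum is within Kolmogorov distance $O((\log^7(pN)/N)^{1/6})$ of the largest coordinate of a centred Gaussian vector with the same covariance.*

(iv) *(Poincaré and Sudakov–Fernique inequalities.) A centred Gaussian vector $G\in\mathbb R^K$ satisfies $\mathrm{Var}(\max_jG_j)\le\max_j\mathrm{Var}(G_j)$. If $\mathbb E(G_j-G_{j'})^2\ge2a^2$ for all $j\ne j'$, then $\mathbb E\max_jG_j\ge a(1-o(1))\sqrt{2\log K}$ as $K\to\infty$.*

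For vectors $b_1,\dots,b_R$, let $\mathrm{sep}(x)$ be the largest number of the values $x^\top b_a$ that are pairwise more than $2m$ apart.

**Lemma A.2.** *For each $m$ there is an integer $R_m$ with the following property. In every dimension, any $R_m$ vectors with pairwise distances at least $1/m$ satisfy $\mathbb E\,\mathrm{sep}(X)\ge3m$ for $X\sim N(0,I)$.*

**Lemma A.3.** *We always have $|\mathcal B|<R_m$. Suppose Assumptions A and B hold, $s\le\bar s<2s$, and $m$ is fixed and large enough. Then $\min_{b\in\mathcal B}\|b-\beta^{(1)}\|\le1/m$ w.p.a.1, uniformly in the coefficients and $Q$.*

**Lemma A.4.** *Let $M_1$ and $M_2$ be the laws of an observation before and after the change. There is $c_F>0$ such that, for $\bar s\ge s$,*

$$
\sup_{A\in\mathcal R_{\bar s}}\{M_1(A)-M_2(A)\}\ge\pi c_F\min(\|\Delta\|,1).
$$

*If $2N\le n$, then $\mathcal R_{\bar s}$ has at most $(p(n+1))^{4\bar s}$ traces on $2N$ points.*

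**Lemma A.5.** *Let $p\ge3$, let $\mathcal O_1,\dots,\mathcal O_N$ be disjoint finite sets, and let $W_i\in\mathbb R^S$ be fixed vectors. Suppose that, for every nonempty $A\subset\bigcup_\nu\mathcal O_\nu$, the products $W_{A,j}=\prod_{i\in A}W_{ij}$ satisfy*

$$
\Big(\sum_{j\in S}W_{A,j}\Big)^2\le|A|\log^4p\sum_{j\in S}W_{A,j}^2. \tag{A.1}
$$

*Let $S'\subset S$ and $\kappa_\nu\ge0$. Let $D_1,\dots,D_N$ be independent centred vectors in $\mathbb R^{S'}$ whose covariance matrices satisfy, on $S'$,*

$$
\Gamma_\nu\preceq\frac L{L-1}\sum_{i\in\mathcal O_\nu}W_iW_i^\top+\kappa_\nu I .
$$

*Put $\tilde V_j=\lambda^2\sum_\nu\big(\frac L{L-1}\sum_{i\in\mathcal O_\nu}W_{ij}^2+\kappa_\nu\big)$ and $\mathcal V=\log^4p\sum_{j\in S}\tilde V_je^{\tilde V_j}$. Then the second moment of $\sum_{j\in S'}\{\prod_\nu(1+\lambda D_{\nu j})-1\}$ is at most*

$$
2\mathcal V+2|S\setminus S'|^2\max_{j\in S}e^{\tilde V_j}.
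$$

*If $S'=S$, it is at most $\mathcal V$.*

We also use an elementary identity. Place fixed vectors $w_1,\dots,w_L$ in a group in uniformly random order. Their sum with weights $c_i$ then has mean zero and covariance

$$
\frac L{L-1}\sum_iw_iw_i^\top-\frac1{L-1}\Big(\sum_iw_i\Big)\Big(\sum_iw_i\Big)^\top. \tag{A.2}
$$

## Appendix B. Proof of main results

### B.1 Proof of Proposition 3.1

Write $\psi_c=[\psi_F]_c$ and $w_0=\pi f\max(1,|\psi_F|/c)$. By (3.1), $\int w_0=1$. Hence

$$
w_0=\pi f+(1-\pi)h \tag{B.1}
$$

for a density $h$, which is arbitrary if $\pi=1$. Since $\psi_cw_0=-\pi f'$, we have $J:=\int\psi_c^2w_0=\pi\mathbb E\psi_F\psi_c$.

For any $\psi\in C_c^\infty$, the Cauchy–Schwarz inequality gives

$$
(\pi\mathbb E\psi')^2=\Big(\int\psi\psi_cw_0\Big)^2\le J\int\psi^2w_0\le J\{\pi\mathbb E\psi^2+(1-\pi)\|\psi\|_\infty^2\}.
$$

So $I_\pi(F)\le J$.

Conversely, let $\psi\to\psi_c$ in $L^2(F)$ with $|\psi|\le c$. The numerator of $SNR^2(\psi)$ tends to $J^2$. The denominator has limit superior at most $\pi\mathbb E\psi_c^2+(1-\pi)c^2$, where the last term is absent if $\pi=1$. This quantity equals $J$ by (3.1). ∎

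### B.2 Proof of Theorem 3.1

Fix a configuration. Condition on all rows outside the test blocks and on the unordered contents of each group $G_\nu$. This determines the lists, the rows deleted by both filters, the sets $\mathcal E$ and the numbers $V_j$. The orders within the groups are independent and uniform.

By (A.2), the $D_\nu$ satisfy the covariance condition of Lemma A.5 with $\mathcal O_\nu=G_\nu$ and $\kappa_\nu=0$. Condition (A.1) is trivial when $S$ is a singleton. It also holds for $S=\mathcal E^c$. Indeed, $W_{A,j}$ vanishes if $A$ contains a deleted row. Otherwise $A$ is not suspicious, and $W_{A,j}=U_{A,j}\prod_{i\in A}g_i$.

Thus $T_S^2$ has conditional mean at most one, and its $P$-value is valid by Markov's inequality. The $P$-value (2.4) is valid by Lemmas A.1(i) and A.4. A union bound gives $\mathbb P(\Psi_\gamma=1)\le\sum_a2^{-a}\gamma\le\gamma$. ∎

### B.3 Proof of Theorem 3.2

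Put $\kappa=\pi c_F\min(\|\Delta\|,1)$. By Lemmas A.1(i) and A.4, w.p.a.1 the measures $\hat M_-$ and $\hat M_+$ are within $\kappa/8$ of $M_1$ and $M_2$, uniformly on $\mathcal R_s$. On this event, $\hat M_-(\hat A)-\hat M_+(\hat A)\ge3\kappa/4$.

Condition on the two end blocks. The summands defining $\hat k$ are independent, and each has range of length one. Their means are at least $\kappa/4$ up to time $k_1$ and at most $-\kappa/4$ afterwards.

If $\hat k\ge k_1+z$, then for some $z'\ge z$ the centred sum of the $z'$ terms following $k_1$ is at least $z'\kappa/4$. By Hoeffding's lemma, $\exp(\kappa\cdot\text{centred sum}-z'\kappa^2/8)$ is a supermartingale in $z'$. The maximal inequality bounds the probability by $e^{-z\kappa^2/8}$. The other side is symmetric. ∎

### B.4 Proof of Theorem 3.3

Choose $\psi\in\mathcal D$ with $\mathbb E\psi^2(\epsilon)>0$ and $r':=r\,SNR^2(\psi)>\rho(\theta)$. Choose also $\psi_0\in\mathcal D$ with $\mathbb E\psi_0''(\epsilon)\ne0$. This is possible because a probability measure cannot have zero second derivative in the sense of distributions.

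There is $y\ge0$, with $y=0$ or $y^2<\theta$, such that $x=\sqrt{r'}+y$ satisfies

$$
\theta-y^2+x^2/2>1/2. \tag{B.2}
$$

Indeed, if $r'>(1-\sqrt\theta)^2$, choose such a $y$ with $x>1$. Otherwise $\theta>1/4>r'>1/2-\theta$, and $y=\sqrt{r'}$ works.

Fix a large $m$, and take any sequence of parameters in $\Theta(r)$ and of laws $Q$. Except in Step 4, constants in $O(\cdot)$ do not depend on $m$, and bounds are asserted for $n$ large given $m$. Choose $\ell$ with $k_1\in\mathcal I_\ell$, and choose $\bar s\in[s,2s)$. Each $B_a$ is polylogarithmic in $p$. It therefore suffices to find, w.p.a.1, a $P$-value below $p^{-c}$ within a fixed finite set of configurations.

**Step 1: large changes.** If $\|\Delta\|>1/m$, Lemma A.4 and the law of large numbers show that $T_*$ is bounded away from zero w.p.a.1. Since $s\log p=o(n)$, the $P$-value (2.4) is then at most $e^{-cn}$.

We may therefore assume $\|\Delta\|\le1/m$. Take the member $b$ of $\mathcal B$ nearest to $\beta^{(1)}$. By Lemma A.3, w.p.a.1 the vectors $v^{(a)}=\beta^{(a)}-b$ satisfy $\|v^{(a)}\|\le2/m$ for $a=1,2$.

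**Step 2: clean test rows survive.** Attach to each row its latent label, clean or outlier. Suppose a set $A$ contains a clean row. The signs of that row's covariates are independent and symmetric, given their absolute values and the other rows. By Hoeffding's inequality, the probability that some such $A$ is suspicious is at most

$$
\sum_{l\ge1}n^l(p+1)^{2d}\,2e^{-l\log^4p/2}\to0 .
$$

Next, any fixed rule of the second filter has the form $\bar\phi=g\xi+g^2\xi'$ with $|g|\le1$. On a clean row, $d\xi$ and $d\xi'$ are each sums of at most $d$ independent centred variables bounded by $m^2$. So a fixed rule deletes a clean row with probability at most $4e^{-c_m\log^2p}$.

Define the *ideal procedure* by two modifications. The first filter examines only sets consisting of outliers, and the second filter never deletes a clean test row. Let $\mathcal H$ be generated by the labelled blocks $\mathcal I_1,\mathcal I_2$ and by the unordered outliers of each group. The rules of the ideal procedure, and its set $\mathcal E$, are $\mathcal H$-measurable. By the two bounds above, the ideal and actual procedures agree w.p.a.1. From now on we analyse the ideal one.

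Given $\mathcal H$, the groups are independent. Since $\pi$ and $Q$ do not vary in time, the $o_\nu$ outliers of $G_\nu$ occupy uniformly random positions. Each remaining position $i$ holds an independent draw from $P_{\beta_i}$. Let $\hat\pi=\pi+o_P(1)$ be the clean fraction of the test rows, and let $\mu_j^{(a)}$ be the mean of $gU_j$ under $P_{\beta^{(a)}}$. The outliers contribute nothing to the conditional mean, so

$$
\sum_\nu\mathbb E(D_{\nu j}\mid\mathcal H)=N\hat\pi\sqrt{L_1L_2}\,\big(\mu_j^{(1)}-\mu_j^{(2)}\big),\qquad 0\le j\le p. \tag{B.3}
$$

**Step 3: the means.** Let $u(z,w)=\mathbb E\psi(\epsilon+z+\sqrt wZ)$, so that $\partial_wu=\partial_z^2u/2$. For $j\ge1$ we have

$$
\mu_j^{(a)}=\Upsilon\big(v_j^{(a)},\|v^{(a)}\|^2\big),\qquad \Upsilon(z,q)=\mathbb E\{[Z]_m\,u(zZ,q-z^2)\}.
$$

Note that $\mathbb E[Z]_m=0$ and $\mathbb E\{Z[Z]_m\}=1-O(1/m)$, and that $\psi$ has bounded derivatives. On the convex set $\{z^2\le q\le4/m^2\}$, this gives

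$$
\partial_q\Upsilon=\tfrac12\mathbb E\{[Z]_m\partial_z^2u\}=O(1/m),
$$

$$
\partial_z\Upsilon=\mathbb E\{Z[Z]_m\partial_zu\}-2z\,\partial_q\Upsilon=\mathbb E\psi'(\epsilon)+O(1/m).
$$

With $\omega=\|v^{(1)}\|^2-\|v^{(2)}\|^2$, the mean value theorem yields

$$
\mu_j^{(1)}-\mu_j^{(2)}=\Delta_j\{\mathbb E\psi'(\epsilon)+O(1/m)\}+O(|\omega|/m). \tag{B.4}
$$

For the score $\psi_0$ and the column $j=0$, the heat equation gives in the same way

$$
\mu_0^{(1)}-\mu_0^{(2)}=\omega\{\tfrac12\mathbb E\psi_0''(\epsilon)+O(1/m)\}. \tag{B.5}
$$

**Step 4: singleton statistics.** Suppose that, for one of the two scores, an $\mathcal H$-measurable index $j\in\mathcal E\cup\{0\}$ satisfies $|\mu_j^{(1)}-\mu_j^{(2)}|\ge c_0\delta_n$. By (B.3), $\sum_\nu D_{\nu j}$ has conditional mean of size at least $c_1\sqrt{n\log p}$ and conditional variance $O(n)$. Also $|D_{\nu j}|\le m^2$ and $\lambda\to0$. If $\lambda_0$ has the sign of this mean, then w.p.a.1

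$$
\log H_j\ge(c_2|\lambda_0|-C\lambda_0^2)\log p,\qquad V_j\le C\lambda_0^2\log p .
$$

A small fixed $|\lambda_0|$ therefore gives $T_{\{j\}}\ge p^c$.

By (B.5), this settles the case $|\omega|>\delta_n$. By (B.4), it also settles the case where $|\omega|\le\delta_n$ and $\mathcal E$ contains an index with $|\Delta_j|\ge\delta_n$.

In the remaining case, $|\omega|\le\delta_n$, and $S=\mathcal E^c$ contains a set $\mathcal J$ of $\lceil s_1/2\rceil$ indices whose changes have a common sign and size at least $\delta_n$. We assume $\Delta_j\mathbb E\psi'(\epsilon)>0$ on $\mathcal J$. Otherwise, replace $D_\nu$ and $\lambda_0$ by their negatives below.

**Step 5: the covariances.** Let $\mathcal X$ be the class of indicators of surviving a collection of at most $m^3$ rules. Then $\log|\mathcal X|\le C_m\log^3p=o(n)$.

Condition for the moment only on $\mathcal I_1$ and on the unordered set of all outliers in the training and test blocks. This determines which outliers pass the ideal first filter. The outliers are placed uniformly among the $N(L+1)$ positions. For $\chi\in\mathcal X$ and a feature $\phi$, give the value $\chi\phi$ to each outlier that passes the first filter, and the value zero to all other positions. Let $\langle\phi\rangle_\chi$ be the average of these values over all positions.

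By Lemma A.1(ii) and a union bound, the following statements hold uniformly in $\chi$, $\phi$ and $j$.

- The training average and the test average of these values both equal $\langle\phi\rangle_\chi+o_P(1)$.
- For $\phi=gU_j$, the average over $\nu$ of the squared group means is at most $\langle gU_j\rangle_\chi^2+\langle g^2U_j^2\rangle_\chi/L+o_P(1)$.

The second statement uses the variance bound for sampling without replacement.

Now consider the clean training rows. By Hoeffding's inequality and Step 2, they contribute $\pi\mathbb E\phi+o_P(1)$ to the training average of $\chi\phi$, again uniformly. Here $\mathbb E\phi=O(1/m)$. Indeed, $\phi$ has mean zero when $g$ is replaced by $\psi(\epsilon)$, and $|g-\psi(\epsilon)|\le C|X^\top v^{(1)}|$.

Take the $\chi$ produced by the second filter. No feature supported in $S$ is irregular, so $\langle\phi\rangle_\chi=O(1/m)$ for all such features. Let $\mathcal O_\nu$ be the set of kept outliers of $G_\nu$, and put

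$$
\sigma_o^2=\frac1{NL}\sum_\nu\sum_{i\in\mathcal O_\nu}g_i^2\le1-\hat\pi,\qquad \sigma^2=\pi\mathbb E\psi^2(\epsilon)+\sigma_o^2 .
$$

On an $\mathcal H$-measurable event of probability tending to one, we obtain for all $j,j'\in S$

$$
\frac1{NL}\sum_\nu\sum_{i\in\mathcal O_\nu}W_{ij}W_{ij'}=\sigma_o^2\mathbf 1\{j=j'\}+O(1/m),\qquad
\frac1N\sum_\nu\Big(\frac1L\sum_{i\in\mathcal O_\nu}W_{ij}\Big)^2=O(1/m). \tag{B.6}
$$

Define $D_\nu^*$ in the same way as $D_\nu$, but with $\psi(\epsilon_i)$ in place of $g_i$ on clean rows. It is centred given $\mathcal H$. By (A.2) and (B.6),

$$
\frac1{NL}\sum_\nu\mathbb E(D_{\nu j}^*D_{\nu j'}^*\mid\mathcal H)=\sigma^2\mathbf 1\{j=j'\}+O(1/m).
$$

Within a group, $\sum|c_i|\le L\le m$. Minkowski's inequality therefore gives $\mathbb E\{(D_{\nu j}-D_{\nu j}^*)^2\mid\mathcal H\}=O(1)$. With $\eta=m^{-1/2}$, it follows that

$$
\frac1{NL}\sum_\nu\mathrm{Cov}(D_{\nu j},D_{\nu j'}\mid\mathcal H)=\sigma^2\mathbf 1\{j=j'\}+O(\eta),\qquad j,j'\in S. \tag{B.7}
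$$

The same formula holds for the uncentred second moments.

Let $\lambda_0$ be the multiple of $1/m$ nearest to $x/(2\sigma)$. It is $\mathcal H$-measurable. It takes finitely many values, because $\sigma^2\ge\pi\mathbb E\psi^2(\epsilon)>0$. Conditional Hoeffding bounds and a union bound over $j\in S$ give, w.p.a.1,

$$
\lambda^2\sum_\nu D_{\nu j}^2=\{x^2/2+O(\eta)\}\log p,\qquad V_j=\{x^2/2+O(\eta)\}\log p. \tag{B.8}
$$

**Step 6: the changed columns.** Put $C_j=\sum_\nu D_{\nu j}/(\sigma\sqrt{NL})$. We have

$$
NL_1L_2/L=nt_1(1-t_1)\{1+O(1/m)\},\qquad \sigma^2\le\pi\mathbb E\psi^2(\epsilon)+1-\pi+o_P(1).
$$

Hence (B.3) and (B.4) give

$$
\mathbb E(C_j\mid\mathcal H)\ge\{\sqrt{r'}-O(\eta)\}\sqrt{2\log p},\qquad j\in\mathcal J .
$$

Split $\mathcal J$ into $p^{\theta-y^2+o(1)}$ disjoint batches of size $\lceil p^{y^2}\rceil$, ignoring any remainder. There is at least one batch. By (B.7) and Lemma A.1(iii)–(iv), the largest centred $C_j$ in a batch exceeds $\{y-O(\eta)\}\sqrt{2\log p}$ with conditional probability $1-o(1)$, uniformly over the batches. For $y=0$ this is Chebyshev's inequality.

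By Markov's inequality, w.p.a.1 at least half of the batches contain an index with $C_j\ge\{x-O(\eta)\}\sqrt{2\log p}$. For such an index, (B.8) gives

$$
\log H_j\ge\lambda\sum_\nu D_{\nu j}-\frac{1+o(1)}2\lambda^2\sum_\nu D_{\nu j}^2\ge\{3x^2/4-O(\eta)\}\log p .
$$

All $H_j$ are positive for large $n$. Therefore, w.p.a.1,

$$
\sum_{j\in\mathcal J}H_j\ge p^{\theta-y^2+3x^2/4-O(\eta)}. \tag{B.9}
$$

**Step 7: the other columns.** Let $S'$ be $S$ with the supports of $b$, $\beta^{(1)}$ and $\beta^{(2)}$ removed. Then $|S\setminus S'|\le4s\le4\sqrt p$.

On a clean row, the entries $U_{ij}$, $j\in S'$, are centred, mutually independent and independent of $g_i$. Together with (A.2), this shows that Lemma A.5 applies given $\mathcal H$, with

$$
\kappa_\nu=\tau\,\mathbb E\Big(\sum_{\text{clean }i\in G_\nu}c_i^2g_i^2\,\Big|\,\mathcal H\Big)=(L-o_\nu)\{\mathbb E\psi^2(\epsilon)+O(1/m)\}.
$$

Condition (A.1) holds because the kept outliers passed the first filter. By (B.6), $\tilde V_j=\{x^2/2+O(\eta)\}\log p$ on $S$. Hence, w.p.a.1,

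$$
\Big|\sum_{j\in S'}(H_j-1)\Big|\le p^{1/2+x^2/4+O(\eta)} .
$$

By (B.8), the denominator of $T_S$ obeys the same bound. The columns of $S\setminus S'$ contribute at least $\sum_{j\in\mathcal J}H_j-4\sqrt p$ to the numerator. By (B.2) and (B.9), for $m$ large enough we conclude that w.p.a.1

$$
T_S\ge p^{\theta-y^2+x^2/2-1/2-O(\eta)}\ge p^c . \qquad∎
$$

### B.5 Proof of Theorem 3.4

Take $h$ from (B.1). Then every $X_i$ is standard Gaussian. Given $X_i^\top\beta_i=\xi$, the response has density

$$
w(y\mid\xi)=\pi f(y-\xi)+(1-\pi)h(y).
$$

**Step 1: two priors.** A family of *profiles* $a_1,\dots,a_K\in\mathbb R^n$ defines a prior as follows. Take $K$ disjoint sets of $M=\lfloor p/K\rfloor$ columns. Choose one column uniformly from the $k$-th set, and give it the coefficient $a_k(i)$ at time $i$. All other coefficients are zero.

Put $t=\min(t_1,1-t_1)$ and $s_2=\lceil s_1/t\rceil$, so that $s_1+s_2\le2s_1/q_0\le s$. Call the segment of relative length $t$ short, and the other one long.

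- The null prior has $s_2$ constant profiles, each equal to $(1-t)\delta_n\sqrt{s_1/s_2}$.
- The alternative prior begins with $s_2$ profiles equal to $0$ on the short segment and $\delta_n\sqrt{(1-2t)s_1/s_2}$ on the long one. It ends with $s_1$ profiles equal to $(1-t)\delta_n$ on the short segment and $-t\delta_n$ on the long one.

These priors are supported on $\mathbf H_0$ and $\Theta(r)$, respectively. For both, $K=p^{\theta+o(1)}$, the last profile has no zero entry, and

$$
\sum_ka_k(i)^2=s_1(1-t)^2\delta_n^2\to0,\qquad \|a_k\|^2\le(2r+o(1))\log p,\qquad |a_k(i)|\le\delta_n. \tag{B.10}
$$

By the first identity, the responses are i.i.d. with the same law under both priors. It therefore suffices to show that each mixture is within $o(1)$ in total variation of the law under which responses and covariates are independent. Fix either prior.

**Step 2: a Brownian representation.** Let $B$ be an $n$-dimensional Brownian motion on $[0,K]$, and let the $k$-th chosen column be $B(k)-B(k-1)$. Put

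$$
\xi_i(u)=\int_0^ua_{\lceil v\rceil}(i)\,dB_i(v),\qquad \sigma_i^2(u)=\int_u^Ka_{\lceil v\rceil}(i)^2\,dv,
$$

and let $w_{i,u}(y\mid\xi)=\mathbb E\,w(y\mid\xi+\sigma_i(u)Z)$.

Let $\mathbb P$ be the joint law of $B$ and $Y=(Y_1,\dots,Y_n)$, and let $\mathbb P_0$ be the product of its two marginals. On $\mathcal F_u=\sigma(Y,B|_{[0,u]})$, the density of $\mathbb P$ with respect to $\mathbb P_0$ is

$$
\Lambda_u=\prod_i\frac{w_{i,u}(Y_i\mid\xi_i(u))}{w_{i,0}(Y_i\mid0)} .
$$

This is a $\mathbb P_0$-martingale, and $\Lambda_u\to\Lambda_K$ as $u\uparrow K$. For $u<K$, the functions $w_{i,u}$ are positive and smooth in $\xi$. Itô's formula gives $d\Lambda_u=\Lambda_u\,\mathbf b(u)^\top dB(u)$, where

$$
\mathbf b_i(u)=a_{\lceil u\rceil}(i)\,\zeta_i(u),\qquad \zeta_i(u)=\partial_\xi\log w_{i,u}(Y_i\mid\xi_i(u)).
$$

Let $\zeta_i=(\partial_\xi w/w)(Y_i\mid\xi_i(K))$. Since $f'=0$ almost everywhere on $\{f=0\}$, Bayes' formula gives $\zeta_i(u)=\mathbb E(\zeta_i\mid\mathcal F_u)$ under $\mathbb P$.

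**Step 3: the size of the drift.** We have

$$
\mathbb E\zeta_i^2=\mathbb E\int\frac{\pi^2f'(y)^2}{\pi f(y)+(1-\pi)h(y+\xi_i(K))}\,dy\ \longrightarrow\ \int\psi_c^2w_0=I_\pi(F).
$$

Indeed, the integrand is dominated by $\pi f'^2/f$, translation is continuous in $L^1$, and $\xi_i(K)\to0$ in probability by (B.10).

Fix $\eta>0$, and choose a bounded continuous $\varphi$ with $\int(\varphi-\psi_c)^2w_0\le\eta^2$. Dominated convergence gives

$$
\mathbb E\zeta_i\varphi(Y_i)\to-\pi\int f'\varphi=\int\psi_c\varphi\,w_0,\qquad \mathbb E\varphi(Y_i)^2\to\int\varphi^2w_0 .
$$

Thus $\mathbb E\{\zeta_i-\varphi(Y_i)\}^2\le\eta^2+o(1)$. Since $\varphi(Y_i)$ is $\mathcal F_0$-measurable, Doob's inequality yields

$$
\mathbb E\sup_{u<K}\sum_i\{\zeta_i(u)-\varphi(Y_i)\}^2\le4n(\eta^2+o(1)).
$$

The profiles are constant on each segment. By the law of large numbers on the two segments, w.p.a.1,

$$
\sum_ia_k(i)^2\varphi(Y_i)^2\le\big(\sqrt{I_\pi(F)}+2\eta\big)^2\|a_k\|^2\quad\text{for all }k.
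$$

Fix $r'$ with $rI_\pi(F)<r'<\rho(\theta)$. Since $\eta$ is arbitrary and $n\delta_n^2=O(\log p)$, these bounds and (B.10) give

$$
\mathbb P\Big(\sup_{u<K}\|\mathbf b(u)\|^2\le2r'\log p\Big)\to1. \tag{B.11}
$$

Set the drift to zero from the first time its squared norm exceeds $2r'\log p$. Let $\tilde\Lambda$ be the corresponding exponential martingale, and define $d\tilde{\mathbb P}=\tilde\Lambda_K\,d\mathbb P_0$. The densities $\Lambda_K$ and $\tilde\Lambda_K$ agree on the event in (B.11). Hence $\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\to0$.

**Step 4: hiding the chosen columns.** For each $k$, take the path of increments of $B$ on $[k-1,k]$. Insert it at a uniform position among $M-1$ independent Brownian paths. The endpoints of these paths are the columns of the $k$-th set, and unused columns are independent of everything else. So it suffices to compare the laws of $Y$ and all the paths under $\tilde{\mathbb P}$ and $\mathbb P_0$. The law of $Y$ is the same under both. Under $\mathbb P_0$, all paths are independent of each other and of $Y$.

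Under $\tilde{\mathbb P}$, condition on $Y$, on the earlier sets of paths, and on their chosen positions. The $k$-th set then has density $M^{-1}\sum_{j\le M}\mathcal L(\omega_j)$ with respect to product Wiener measure. Here $\mathcal L=\tilde\Lambda_k/\tilde\Lambda_{k-1}$ is viewed as a function of the current path. Write $\mathbb E_0$ for expectation under Wiener measure. For $\alpha\in(0,1]$, the bound on the drift gives

$$
\mathbb E_0\mathcal L=1,\qquad \mathbb E_0\mathcal L^{1+\alpha}\le p^{\alpha(1+\alpha)r'}.
$$

By symmetry, Jensen's inequality and $\log(1+z)\le z^\alpha/\alpha$, the conditional Kullback–Leibler divergence is

$$
\mathbb E_0\Big[\mathcal L(\omega_1)\log\frac{\sum_j\mathcal L(\omega_j)}M\Big]\le\mathbb E_0\big[\mathcal L\log(1+\mathcal L/M)\big]\le\alpha^{-1}M^{-\alpha}p^{\alpha(1+\alpha)r'} .
$$

By convexity, the bound persists when the earlier positions are not revealed. The chain rule then bounds the total divergence by

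$$
\alpha^{-1}p^{\theta-\alpha(1-\theta)+\alpha(1+\alpha)r'+o(1)} .
$$

Since $r'<\rho(\theta)$, the exponent can be made negative.

- If $\theta\ge1/4$, take $\alpha=1$. The exponent is $2(r'-1/2+\theta)$.
- If $0<\theta<1/4$, take $\alpha=\sqrt\theta/(1-\sqrt\theta)$. The exponent is $\sqrt\theta\{r'/(1-\sqrt\theta)^2-1\}$.
- If $\theta=0$, take $\alpha$ so small that $(1+\alpha)r'<1$.

Pinsker's inequality completes the proof. ∎

## Appendix C. Proofs of the useful lemmas

### C.1 Proof of Lemma A.2

Put $K=6m$, and choose $D$ with $K^2\,\mathbb P(|Z|\le2m/D)\le1/2$. Take a maximal $D$-separated subset of the $R$ given vectors. If it has at least $K$ members, a union bound gives $\mathrm{sep}(X)\ge K$ with probability at least $1/2$, which proves the claim.

Otherwise, at least $R/K$ of the vectors lie within distance $D$ of one of them. A common translation does not change $\mathrm{sep}$, so we may call these vectors $b_1=0,b_2,\dots,b_{R'}$.

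Let $M_l=\max_{a\le l}X^\top b_a\ge0$. Then $\mathbb EM_1=0$ and

$$
0\le\mathbb EM_{l+1}-\mathbb EM_l\le\mathbb E(X^\top b_{l+1})_+\le D .
$$

By Lemma A.1(iv), $\mathrm{Var}(M_l)\le D^2$. Also $\mathbb EM_{R'}\to\infty$ as $R\to\infty$, uniformly in the dimension and in the vectors.

Hence, for $R=R_m$ large enough, there are $K$ indices $l$ whose means $\mathbb EM_l$ differ pairwise by more than $2m+2D\sqrt{2K}$. By Chebyshev's inequality, all $K$ maxima lie within $D\sqrt{2K}$ of their means with probability at least $1/2$. Each maximum is one of the values $X^\top b_a$. So $\mathbb E\,\mathrm{sep}(X)\ge K/2=3m$. ∎

### C.2 Proof of Lemma A.3

Suppose the list contains $b_1,\dots,b_{R_m}$. For each $x$, select the lexicographically first index set attaining $\mathrm{sep}(x)$. Let $C_a$ be the set of $x$ at which $a$ is selected. The selection depends only on which of the inequalities $x^\top(b_a-b_{a'})>2m$ hold, so $C_a\in\mathcal C$.

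The sets $\{(x,y):x\in C_a,\ |y-x^\top b_a|\le m\}$ are disjoint. Summing (2.1) over $a$ and using Lemma A.2 gives

$$
1\ge\mathbb E\,\mathrm{sep}(X)/m-1\ge2,
$$

which is a contradiction.

For the second claim, take $m$ so large that $\mathcal I_1$ precedes the change and $\pi\mathbb P(|\epsilon|\le m-1)\ge1/m$. Whatever $Q$ is, the set $\{x\in C,\ |y-x^\top\beta^{(1)}|\le m-1\}$ has probability at least $\mathbb P\{N(0,I_p)\in C\}/m$ before the change.

By Sauer's lemma, the logarithm of the number of traces of these sets is at most $C_m\bar s\log p=o(N)$. By Lemma A.1(i), their empirical frequencies are uniformly within $1/R_m$ of their probabilities w.p.a.1. On this event, every rational $\bar s$-sparse $b$ with $\max_{i\in\mathcal I_1}|X_i^\top(b-\beta^{(1)})|\le1$ is plausible. Such vectors come arbitrarily close to $\beta^{(1)}$, and each lies within $1/m$ of the finite list. ∎

### C.3 Proof of Lemma A.4

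The outliers cancel, so that $M_1-M_2=\pi(P_{\beta^{(1)}}-P_{\beta^{(2)}})$. Take $u=\Delta\ne0$ and $b'=\beta^{(2)}$, and average over $q\sim N(0,1)$. The average of $M_1(A)-M_2(A)$ is

$$
\pi\,\mathbb E\big[\mathbf 1\{Z>0\}\{\Phi(\epsilon+\|\Delta\|Z)-\Phi(\epsilon)\}\big].
$$

This is increasing in $\|\Delta\|$, and it is at least $\pi c_F\min(\|\Delta\|,1)$ with

$$
c_F=\mathbb E[Z\mathbf 1\{0<Z<1\}]\;\mathbb E\Phi'(|\epsilon|+1)>0 .
$$

The average is continuous in $(u,b')$ for $u\ne0$, and the measures of the sets are right-continuous in $q$. So rational parameters suffice.

For the trace bound, there are at most $p^{3\bar s}$ choices of supports. Given the supports, the two half-spaces range over classes of VC dimension at most $2\bar s$ and $\bar s+1$. Sauer's lemma gives the claim. ∎

### C.4 Proof of Lemma A.5

Expand the sum as

$$
\sum_{\emptyset\ne\mathcal G\subset\{1,\dots,N\}}\lambda^{|\mathcal G|}\sum_{j\in S'}\prod_{\nu\in\mathcal G}D_{\nu j}.
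$$

Terms with different $\mathcal G$ are orthogonal. The second moment is therefore

$$
\sum_{\mathcal G\ne\emptyset}\lambda^{2|\mathcal G|}\,\mathbf 1^\top\Big(\bigodot_{\nu\in\mathcal G}\Gamma_\nu\Big)\mathbf 1,
$$

where $\odot$ is the entrywise product. By the Schur product theorem, replacing each $\Gamma_\nu$ by its upper bound can only increase this expression.

Expand once more. Each term chooses, for every $\nu\in\mathcal G$, either a row of $\mathcal O_\nu$ or the matrix $\kappa_\nu I$. If some $\kappa_\nu I$ is chosen, the product is diagonal and contributes its trace. Otherwise the chosen rows form a set $A$ with $|A|=|\mathcal G|$, and the term is a positive multiple of $(\sum_{j\in S'}W_{A,j})^2$. If $S'=S$, we bound this by (A.1). In general, (A.1) and the Cauchy–Schwarz inequality give

$$
\Big(\sum_{j\in S'}W_{A,j}\Big)^2\le2|A|\log^4p\sum_{j\in S}W_{A,j}^2+2|S\setminus S'|\sum_{j\in S\setminus S'}W_{A,j}^2 .
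$$

It remains to sum the diagonal terms. Put $z_{\nu j}=\lambda^2\big(\frac L{L-1}\sum_{i\in\mathcal O_\nu}W_{ij}^2+\kappa_\nu\big)$, so that $\sum_\nu z_{\nu j}=\tilde V_j$. Then

$$
\sum_{\mathcal G}\prod_{\nu\in\mathcal G}z_{\nu j}\le e^{\tilde V_j},\qquad \sum_{\mathcal G}|\mathcal G|\prod_{\nu\in\mathcal G}z_{\nu j}\le\tilde V_je^{\tilde V_j}.
$$

Both bounds of the lemma follow. ∎
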